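# The Price of a Missing Delay: Sample Complexity Exponents for Gaussian Dynamic Networks with Randomly Perturbed Links

Claude

*Autonomous unpublished manuscript*

Abstract— **Granger causality reconstructs a linear dynamic network when every link has a delay. With unlimited data and faithfulness, one delay in every loop is known to suffice for the skeleton. We determine how much data this relaxation costs. We consider fully measured, uniformly well-conditioned Gaussian networks with $n$ scalar nodes and in- and out-degrees at most $d$. On each link, the first $m\ge1$ lagged coefficients form a random vector that has bounded density and norm bounded away from zero. Faithfulness is not assumed. With the other parameters fixed, $O(\log n)$ samples suffice if every link has a delay. If only every loop has one, $n^{2/m}$ samples are necessary and sufficient in the worst case over graphs and distributions, up to logarithmic factors. If algebraic loops with small relative gains are allowed, the rate becomes $n^{2/(m-d+1)}$ for $m\ge d$, and consistent reconstruction is impossible for $m<d$. Explicit algorithms attain the upper bounds and recover the directed graph. The lower bounds hold for every estimator of the skeleton, provided that $d\ge2$ and that the link-strength and perturbation parameters lie below an inverse polynomial in $d$ and $m$.**

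## I. Introduction

A network of dynamic systems often has to be studied from a recording of its normal operation, because its inputs can be neither measured nor manipulated. If all links are strictly causal, Granger causality recovers the graph [1], [2]. A link that is fast compared with the sampling period has a direct feedthrough, and this guarantee is then lost.

Dimovska and Materassi [3] combined Granger causality with the separation tests of graphical models [4]. Their Mixed Delay algorithm recovers the skeleton of a faithful network from its exact spectrum, provided that every loop contains a delay. Later work developed this approach, showed that unfaithful parameters have measure zero, and obtained certificates for triangle-free networks [5]–[7]. Related consistency results appear in [8], [9].

Consistency does not say how long a recording must be. Cancellations between paths prevent uniform consistency [10], so finite-sample guarantees add hypotheses. Sample sizes logarithmic in the number of nodes are known under strong faithfulness [11] and, for acyclic networks, under equal noise variances or spectra [12], [13]. Static models with feedback are treated in [14]. Uhler, Raskutti, Bühlmann and Yu [15] showed that random parameters frequently violate strong faithfulness. Their result, the closest to ours in spirit, concerns a hypothesis used to analyze independence tests. It leaves open what the best estimator can achieve.

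We answer this question for dynamic networks in the setting of smoothed analysis [16]. The graph and the feedthrough gains may be chosen adversarially, while each link has $m$ random lagged coefficients. All links are strong, so weak links play no role in the lower bounds. For degrees at most $d$, under the assumptions of Theorem 4.4, the required number of samples is as follows.

| Delay condition | Samples for $n$ nodes |
|---|---|
| A delay in every link | $O(\log n)$, essentially known |
| A delay in every loop | $n^{2/m}$, up to logarithms |
| Algebraic loops with small relative gains, $m\ge d$ | $n^{2/(m-d+1)}$, up to logarithms |
| Algebraic loops with small relative gains, $m<d$ | No finite number suffices |

Thus the class introduced in [3] is exponentially more expensive than Granger's, for any method. Its loop condition is also valuable: dropping it costs exactly $d-1$ coefficients per link in the exponent. For the class of [3] we also identify the dependence on the degree, $(n2^d)^{2/m}$, with the precision stated after Theorem 4.1.

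Several ideas are borrowed. Equivalent structural models differ by orthogonal transformations [17]. Sparsity is a known way to resolve such ambiguities [18], [19], and our regressions on present and past signals are of the kind used in [3]. To our knowledge, the exponents, the matching lower bounds and the two reconstruction rules are new.

Section II defines the models and Section III formulates the problem. Section IV states the results, and Section V works through an example. The longer proofs are collected in the Appendix.

## II. Background Notions

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Pi_D$ for the coordinate projector onto a set $D$ of nodes. The letters $c,C$ denote positive absolute constants, while $c_\kappa,C_\kappa$ depend only on $\kappa$. Throughout, $d,m\ge1$, $\kappa\ge2$ and $\beta,\sigma,\delta\in(0,1/2]$.

### A. Linear Dynamic Influence Models

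A Linear Dynamic Influence Model has the form $y=e+H(z)y$, with mutually independent noise components [3]. We take scalar nodes and Gaussian noise, and whiten the noise in each equation.

**Definition 1 (Network):** A network is a stationary system

$$A(z)y=\xi,\qquad A(z)=\sum_{k\ge0}A_kz^{-k},\qquad (A_0)_{ii}>0,$$

where $\xi$ is standard Gaussian white noise in $\mathbb R^n$. Its graph $G$ has a link $j\to i$, for $j\ne i$, when $A_{ij}(z)\not\equiv0$. The link has a *delay* if $(A_0)_{ij}=0$, and a *feedthrough* otherwise. The *skeleton* is $G$ with orientations ignored.

The *family* $F_i$ consists of $i$ and its parents. The set $F_j^+$ consists of $j$ and its children. For all $i,j$, the *tap vector* is

$$a_{ij}=\big((A_1)_{ij},\dots,(A_m)_{ij}\big)\in\mathbb R^m.$$

**Definition 2 (Admissibility):** A network is admissible if:

- every node has at most $d$ parents and at most $d$ children;
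- $\|A(z)\|\le\kappa$ and $\|A(z)^{-1}\|\le\kappa$ for $|z|\ge1$, including $z=\infty$;
- $\|A_k\|\le\kappa(1-1/\kappa)^{k-m}$ for $k>m$;
- $\|a_{ij}\|\ge\beta$ for every link $j\to i$.

Colored noise, infinite impulse responses and loops of any length are allowed. Purely static links are excluded.

### B. Three delay conditions

**Definition 3 (Relative gains [20]):** Put $\Lambda_{wi}=(A_0)_{wi}(A_0^{-1})_{iw}$.

For each node $i$ and set $D$,

$$\sum_w\Lambda_{wi}=1,\qquad (A_0^{-1}\Pi_DA_0)_{ii}=\sum_{w\in D}\Lambda_{wi}.\tag{1}$$

**Definition 4 (Classes):** An admissible network belongs to:

- $\mathcal C_{\rm link}$ if every link has a delay;
- $\mathcal C_{\rm loop}$ if every directed loop contains a link with a delay;
- $\mathcal C_{\rm alg}$ if $\sum_{w\ne i}|\Lambda_{wi}|\le1/4$ for every $i$.

In $\mathcal C_{\rm loop}$, some ordering of the nodes makes $A_0$ triangular, so $\Lambda=I$. Hence $\mathcal C_{\rm link}\subseteq\mathcal C_{\rm loop}\subseteq\mathcal C_{\rm alg}$. The last class permits *algebraic loops*, whose links all have feedthroughs. A restriction on these is needed because equations can be reassigned to other nodes along such a loop without changing the data [21].

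### C. Random links

**Definition 5 (Smoothness):** A random network is $\sigma$-smooth if, for every link $j\to i$, the conditional density of $a_{ij}$ given the graph and all other coefficients is at most $\sigma^{-m}$.

For example, one can add to the tap vector of each link of a fixed network an independent perturbation, uniform on a cube of side $\sigma$. A random network is said to be in a class if it belongs to that class almost surely.

## III. The Problem of Reconstructing a Network from Finite Data

**Finite-Data Reconstruction Problem:** Find the least $N$ for which some estimator recovers $G$ from $y(1),\dots,y(N)$ with probability at least $1-\delta$, for every $\sigma$-smooth random network in a given class.

The probability covers both the network and the data. The estimator may use $d,m,\kappa,\beta,\sigma,\delta$, but does not know the distribution of the network. We call the three answers $N_{\rm link}$, $N_{\rm loop}$ and $N_{\rm alg}$.

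Set

$$\mathbf A=[A_0,\dots,A_m],\qquad K=A_0^TA_0,\qquad \Sigma=K^{-1},\qquad M=A_0^T\mathbf A.$$

The one-step predictor has coefficients $-A_0^{-1}A_k$ and error covariance $\Sigma$. Therefore the spectrum determines $M$, whose first block is $K$. For a matrix or row vector $X$ partitioned like $\mathbf A$, let $X^{(j)}$ collect the $m+1$ columns belonging to node $j$.

The next two statements are standard in substance [22], [23].

**Proposition 3.1 (Estimation):** Let $0<\varepsilon\le1/2$ and $L=m+\lceil C_\kappa\log(dm/\varepsilon)\rceil$. Suppose that

$$N\ge C_\kappa d^8L^4\varepsilon^{-2}\log(nL/\delta).$$

One can compute in polynomial time a matrix $\hat M$, with symmetric first block $\hat K$, having the following property. For every admissible network, with probability at least $1-\delta/2$, we have $\|\hat M-M\|\le\varepsilon$ and $\hat M$ vanishes wherever $M$ does.

*Proof:* See Appendix A. ■

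**Proposition 3.2 (A delay in every link):** $N_{\rm link}\le C_\kappa\,\mathrm{poly}(d,m,1/\beta)\log(n/\delta)$.

*Proof:* Here $A_0$ is diagonal. For $i\ne j$, row $i$ of $M^{(j)}$ has norm at least $\beta/\kappa$ if $j\to i$, and vanishes otherwise. Take $\varepsilon=\beta/(2\kappa)$. ■

One feedthrough is enough to change the situation.

**Example 3.3:** Let $f_1,f_2$ be strictly causal filters with $m$ coefficients each, and let

$$y_0=\xi_0,\qquad y_1=f_1y_0+\xi_1,\qquad y_2=y_1+f_2y_0+\xi_2.$$

The same signals satisfy

$$y_2=(f_1+f_2)y_0+(\xi_1+\xi_2),\qquad y_1=\tfrac12y_2+\tfrac12(f_1-f_2)y_0+\tfrac12(\xi_1-\xi_2),$$

again with independent noises. When $f_1=f_2$, the second description has no link between $0$ and $1$. Equality has probability zero. Agreement within the statistical resolution $N^{-1/2}$, however, can have probability of order $N^{-m/2}$ even when both filters are large.

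A network can contain many such triangles, which suggests the scale $n^{2/m}$. We next show that no estimator overcomes this obstruction, and that nothing worse occurs in $\mathcal C_{\rm loop}$.

## IV. Main Results

Let $\mathcal P$ denote a polynomial in $d,m,1/\beta,1/\sigma,\log(n/\delta)$ whose coefficients depend only on $\kappa$. The lower bounds assume

$$2\le d<n,\qquad \beta,\sigma\le10^{-5}/(md^5).\tag{2}$$

**Theorem 4.1 (A delay in every loop):**

(a) With $B=\exp(C_\kappa\log^2(2d/\beta))$,

$$N_{\rm loop}\le\mathcal P\cdot\big(Bn2^d/\delta\big)^{2/m}.$$

The Minimal Family algorithm below attains this bound. Its running time is a function of $d,\kappa,\beta$ times a polynomial in $n,N$.

(b) Assume (2). There is a $\sigma$-smooth random network in $\mathcal C_{\rm loop}$ on which every estimator of the skeleton from $N$ samples fails with probability at least

$$1-\exp\Big(-(Cm)^{-m/2}\,\frac nd\,\min\{1,\,2^dN^{-m/2}\}\Big).$$

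In particular, if $\delta<(Cm)^{-m/2}n/(2d)$, then

$$N_{\rm loop}\ge\frac1{Cm}\Big(\frac{n2^d}{2d\delta}\Big)^{2/m}.$$

*Proof:* See Appendices B, D and E. ■

The base $2$ is therefore exact. Fix $m,\kappa$ and a sufficiently small $\delta$, and let $\beta,\sigma$ be inverse polynomials in $d$ satisfying (2). Then

$$\log_2N_{\rm loop}=\frac2m\,(d+\log_2n)+O(\log^2d+\log\log n).$$

To describe the algorithm, take a node $i$ and a set $S\not\ni i$. Let $b=b(i,S)$ be the unique row vector supported on $S\cup\{i\}$ such that

$$b_i>0,\qquad b\Sigma b^T=1,\qquad (b\Sigma)_l=0\quad(l\in S),$$

and put $x=b\Sigma$. The row $xM$ lists the first coefficients of the normalized error filter for estimating $y_i(t)$ from $y_S(t)$ and the past of all nodes. Hats denote the same quantities computed from $\hat M$ and $\hat\Sigma=\hat K^{-1}$. The parameters $R,\gamma,\tau$ are specified in Appendix B.

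**Minimal Family Algorithm**

1. Compute $\hat M$. Allow a step from $l$ to $j$ when row $l$ of $\hat M^{(j)}$ is nonzero. Let $\mathcal N_i$ be the set reachable from $i$ in at most $R$ steps.
2. List the triples $(i,S,F)$ with $i\in F\subseteq\mathcal N_i$, $|F|\le d+1$ and $S\subseteq F\setminus\{i\}$. Call a triple *fitting* if $\|\hat x\hat M^{(j)}\|\le\tau$ for all $j\notin F$.
3. Call a fitting triple *minimal* if $|\hat x\hat b'^T|\le2\gamma$ for every fitting triple $(i',S',F')$ with $|F'|<|F|$.
4. For each $F$, select a largest collection of at most $d+1$ minimal triples with set $F$, subject to $|\hat x\hat b'^T|\le\gamma$ for any two distinct members.
5. For each selected triple, declare $F\setminus\{i\}$ to be the parents of $i$.

When $m\ge d$, a formula can replace the search over conditioning sets.

**Proposition 4.2 (Leverage formula):** Let $P_j$ be the orthogonal projector onto the column space of $\Sigma^{1/2}M^{(j)}$, and put

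$$\lambda_{ij}=(\Sigma^{1/2}P_j\Sigma^{-1/2})_{ii}.$$

If the rows of $\mathbf A^{(j)}$ indexed by $F_j^+$ are linearly independent, then $\lambda_{ij}=\sum_{w\in F_j^+}\Lambda_{wi}$. In $\mathcal C_{\rm loop}$ this is the indicator of $i\in F_j^+$. In $\mathcal C_{\rm alg}$ it is within $1/4$ of that indicator.

*Proof:* The matrix $U=\Sigma^{1/2}A_0^T$ is orthogonal, and $\Sigma^{1/2}M^{(j)}=U\mathbf A^{(j)}$. The rank hypothesis gives $P_j=U\Pi_{F_j^+}U^T$. Since $\Sigma^{1/2}U=A_0^{-1}$ and $U^T\Sigma^{-1/2}=A_0$, the claims follow from (1). ■

Granger causality inspects the support of the predictor coefficients of node $j$. The scores $\lambda_{ij}$ use their span instead, together with the $j$th coordinate axis. They are the leverages of a generalized least squares fit onto that span.

**Leverage Algorithm**

1. Let $\hat P_j$ project onto the left singular vectors of $\hat\Sigma^{1/2}\hat M^{(j)}$ whose singular values exceed the threshold given in Appendix C.
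2. For $i\ne j$, declare $j\to i$ when $(\hat\Sigma^{1/2}\hat P_j\hat\Sigma^{-1/2})_{ii}>1/2$.

**Theorem 4.3 (Algebraic loops):** Let $\nu=\max\{m-d+1,0\}$.

(a) If $m\ge d$, the Leverage algorithm runs in time polynomial in $n,N$ and gives

$$N_{\rm alg}\le\mathcal P\cdot\big((2\kappa/\sigma)^{d-1}n/\delta\big)^{2/\nu}.$$

(b) Assume (2). There are $c_1=c_1(d,m)>0$ and a $\sigma$-smooth random network in $\mathcal C_{\rm alg}$ on which every estimator of the skeleton from $N$ samples fails with probability at least

$$1-\exp(-c_1nN^{-\nu/2}).$$

For $m<d$, this bound is independent of $N$.

*Proof:* See Appendices C, D and F. ■

**Theorem 4.4 (The price of a missing delay):** Fix $d,m,\kappa,\beta,\sigma,\delta$ subject to (2), and let $n\to\infty$. Write $\tilde\Theta$ for equality up to constants and powers of $\log n$. Then

$$N_{\rm link}=O(\log n),\qquad N_{\rm loop}=\tilde\Theta(n^{2/m}),\qquad
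N_{\rm alg}=\begin{cases}\tilde\Theta(n^{2/(m-d+1)}),&m\ge d,\\ \infty\ \text{for large }n,&m<d.\end{cases}$$

The same holds if only the skeleton is required.

*Proof:* Combine Proposition 3.2 with Theorems 4.1 and 4.3. ■

## V. A Numerical Example

We evaluate the leverage formula exactly on the loop

$$\begin{aligned}
y_1(t)&=0.5y_4(t-1)+\xi_1(t),\\
y_2(t)&=0.5y_1(t-1)+\xi_2(t),\\
y_3(t)&=y_2(t)+0.5y_2(t-1)+\xi_3(t),\\
y_4(t)&=0.5y_3(t-1)+\xi_4(t).
\end{aligned}$$

The coefficient of $y_1(t-1)$ in the predictor is $0.5v$, with $v=(0,1,1,0)^T$. Granger causality therefore reports the false link $1\to3$.

The matrix $\Sigma^{1/2}P_1\Sigma^{-1/2}$ is the $K$-orthogonal projector onto the span of $(1,0,0,0)^T$ and $v$. Since $Kv=(0,1,0,0)^T$, its diagonal is $(1,1,0,0)$. Thus $2$ is the only child of $1$.

Now add $\frac16y_3(t)+0.1y_3(t-2)$ to the second equation and take $m=2$. This creates an algebraic loop with $\Lambda_{23}=\Lambda_{32}=-0.2$. The scores for $j=1,2,3,4$ are

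$$(1,\,1.2,\,-0.2,\,0),\qquad(0,1,1,0),\qquad(0,1,1,1),\qquad(1,0,0,1).$$

Rounding recovers all five links with their directions.

## VI. Conclusions

For well-conditioned Gaussian networks of bounded degree with strong, randomly perturbed links, the delay condition determines how the required recording length grows with $n$. Moving the delay from every link to every loop changes this growth from logarithmic to polynomial. Allowing algebraic loops with small relative gains replaces $m$ by $m-d+1$ in the exponent. These are worst-case statements, and particular topologies can be easier. Purely static links and unmeasured nodes are not covered. It also remains open whether the rate of Theorem 4.1 can be attained in time polynomial in $n$, $N$ and $d$.

## Appendix

Admissibility gives $\|A_0^{-1}\|\le\kappa$ and, by Parseval's identity, $\|[A_0,\dots,A_L]\|\le\kappa$ for every $L$. The spectral density, and hence the covariance of any window of consecutive samples, has eigenvalues in $[\kappa^{-2},\kappa^2]$.

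### A. Proof of Proposition 3.1

We use a Dantzig-type linear program, as in [22]. Let $Y_t$ stack $y(t),\dots,y(t-L)$. Let $\Gamma$ be its covariance and $\hat\Gamma$ the average of $Y_tY_t^T$ over the $N-L$ available windows.

Put $\bar M=A_0^T[A_0,\dots,A_L]$. Entry $(l,j)$ of a block of $\bar M$ vanishes unless $l$ and $j$ share a family. Each row and column therefore has at most $s=(d+1)^2(L+1)$ nonzero entries, and each row has $\ell_1$ norm at most $\kappa^2\sqrt s$.

Set $\eta=\varepsilon/(16\kappa^4s^2)$ and $J=[I,0,\dots,0]$. Since $\mathbb E\,\xi(t)Y_t^T=A_0^{-T}J$, each entry of $\bar M\Gamma-J$ is bounded in absolute value by $\kappa^5(1-1/\kappa)^{L-m}$. The choice of $L$ makes this at most $\eta$.

By polarization, each entry of $\hat\Gamma$ is a difference of two normalized squared norms of Gaussian vectors with covariance at most $4\kappa^2I$. Bernstein's inequality bounds the probability of a deviation above $\eta$ by $4\exp(-c(N-L)\eta^2/\kappa^4)$. By a union bound, all entries of $\hat\Gamma-\Gamma$ have absolute value at most $\eta$ with probability at least $1-\delta/2$. Assume this event.

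For each $l$, minimize $\|v\|_1$ subject to $\|v\hat\Gamma-J_l\|_\infty\le2\kappa^2\sqrt s\,\eta$. The row $\bar M_l$ is feasible. Thus $\Delta=v-\bar M_l$ satisfies

$$\|\Delta\|_1\le2\sqrt s\,\|\Delta\|,\qquad \|\Delta\Gamma\|_\infty\le4\kappa^2\sqrt s\,\eta.$$

From $\kappa^{-2}\|\Delta\|^2\le\Delta\Gamma\Delta^T$ we obtain $\|\Delta\|\le\varepsilon/(2s)$.

Set to zero all estimated entries of magnitude at most $\varepsilon/(2s)$, symmetrize the first block, and keep blocks $0,\dots,m$. The error is now supported on the support of $M$, with entries of magnitude at most $\varepsilon/s$. Its absolute row and column sums, and hence its operator norm, are at most $\varepsilon$. ■

### B. Proof of Theorem 4.1(a)

For a pair $(i,S)$, put $q=bA_0^{-1}=xA_0^T$. This unit vector depends on the network only through $A_0$. We have

$$xM=q\mathbf A,\qquad xb'^T=qq'^T,\qquad x_lb_l=\mathbf 1\{l=i\}.\tag{3}$$

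The last identity holds because $xb^T=1$ and the supports of $x$ and $b$ meet only at $i$.

Let $S_w$ be the set of parents of $w$ with a feedthrough into $w$. By triangularity, $b(w,S_w)$ is row $w$ of $A_0$, so its vector $q$ is the $w$th coordinate vector. We call $(w,S_w,F_w)$ a *true triple*.

Choose

$$\gamma=\frac1{100\kappa^4(d+1)^2},\qquad \gamma'=\frac{\gamma}{\kappa^2\sqrt d},\qquad R=\lceil C_\kappa\log(2d/\beta)\rceil,\qquad B_0=(2d+1)^{2R},$$

$$\tau=\min\Big\{\frac\beta2,\ \frac{\gamma'\sigma}4\Big(\frac{\delta}{16dB_0^2\,n2^d}\Big)^{1/m}\Big\}\le\gamma.$$

Apply Proposition 3.1 with $\varepsilon=c_\kappa\tau$. This requires no more samples than claimed. All principal submatrices of $\Sigma$ have eigenvalues in $[\kappa^{-2},\kappa^2]$, and $b$ is a normalized row of the inverse of such a submatrix. Hence, on the event of that proposition and uniformly over all pairs,

$$\|\hat x\hat M-q\mathbf A\|\le\tau,\qquad |\hat x\hat b'^T-qq'^T|\le\tau.\tag{4}$$

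Let $\mathcal B_i$ be the ball of radius $2R$ around $i$ in the skeleton. It has at most $B_0$ nodes.

**Lemma 6.1 (Locality):** If $|q_w(i,S)|\ge\gamma$, then $w\in\mathcal B_i$. On the event of Proposition 3.1, $F_i\subseteq\mathcal N_i\subseteq\mathcal B_i$ for all $i$.

*Proof:* We use the decay of inverses of sparse matrices [24]. Let $T$ be the complement of $S$. The vector $x$ is supported on $T$ and satisfies $xK=b$. Thus $x_T$ is $b_i$ times row $i$ of

$$K_{TT}^{-1}=\frac1{2\kappa^2}\sum_{r\ge0}\Big(I-\frac{K_{TT}}{2\kappa^2}\Big)^r.$$

Keeping the terms $r<R$ approximates $x$ within $C_\kappa(1-1/(4\kappa^4))^R$. The approximation is supported within $R-1$ steps of $i$ along nonzero entries of $K$. Each step has skeleton length at most two, so $q=xA_0^T$ and the choice of $R$ give the first claim.

The same expansion for $\hat K$ gives $\|\hat x\hat M^{(j)}\|<\beta/2$ for $j\notin\mathcal N_i$. For the true triple of $i$ and a parent $j$, this norm is at least $\beta-\tau\ge\beta/2$. Hence $F_i\subseteq\mathcal N_i$. The other inclusion holds because $\hat M$ vanishes wherever $M$ does. ■

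Call the network *regular* if the following holds. For every node $w$ and every triple $(i,S,F)$ with

$$F\subseteq\mathcal B_i,\qquad |F|\le|F_w|,\qquad F\ne F_w,\qquad |q_w|\ge\gamma,$$

some $j\in F_w\setminus F$ satisfies $\|q\mathbf A^{(j)}\|>2\tau$.

**Lemma 6.2:** The network is regular with probability at least $1-\delta/2$.

*Proof:* Condition on $G$ and $A_0$. Fix such a node and triple, and let $r=|F_w\setminus F|\ge1$.

Each $j\in F_w\setminus F$ has a child $l$ with $|q_l|\ge\gamma'$. If $j\ne w$, take $l=w$. If $j=w$, then $w\notin F$ gives

$$0=b_w=\sum_lq_l(A_0)_{lw}.$$

Here $(A_0)_{ww}\ge1/\kappa$, while the other entries of that column have $\ell_1$ norm at most $\kappa\sqrt d$. This provides the child.

Given all other coefficients, the event $\|q\mathbf A^{(j)}\|\le2\tau$ confines $a_{lj}$ to a ball of radius $2\tau/\gamma'$. Its conditional probability is at most $p=(4\tau/(\gamma'\sigma))^m$. The events for other values of $j$ do not involve $a_{lj}$. Hence all $r$ events occur with probability at most $p^r$.

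There are $n$ choices of $w$ and at most $B_0$ choices of $i$. There are at most $(d+1)^r$ choices of $F_w\setminus F$ and, since $|F\setminus F_w|\le r$, at most $(B_0+1)^r$ choices of $F\setminus F_w$. Finally, there are at most $2^d$ choices of $S$. The total probability is at most

$$nB_02^d\sum_{r\ge1}(4dB_0p)^r\le8dB_0^2\,n2^dp\le\delta/2.\qquad■$$

Assume now both regularity and the event of Proposition 3.1. By (4), every fitting triple satisfies

$$|q_w|<\gamma\quad\text{whenever }|F_w|\ge|F|\text{ and }F_w\ne F.\tag{5}$$

True triples are listed by Lemma 6.1, fitting by (4), and minimal by (4) and (5). Any two of them pass the test in Step 4.

Fix $F$ and let $D=\{w:F_w=F\}\subseteq F$. Consider a minimal triple with set $F$. Comparing it with the true triples of smaller families, and using (5) for the other families, gives $|q_w|\le3\gamma$ for all $w\notin D$.

Both $qA_0=b$ and $q\Pi_DA_0$ are supported on $F$. Therefore $q(I-\Pi_D)A_0$ has at most $d+1$ nonzero entries, each of magnitude at most $3\gamma\kappa\sqrt{d+1}$. It follows that

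$$\|q(I-\Pi_D)\|\le3\gamma\kappa^2(d+1).$$

Let the rows of $Q$ be the vectors $q$ of the collection selected for $F$. There are at most $d+1$ of them, and their mutual inner products are at most $2\gamma$ in magnitude. The choice of $\gamma$ gives

$$\|Q(I-\Pi_D)\|\le0.03/\kappa^2,\qquad \|Q\Pi_DQ^T-I\|\le0.02/\kappa^2.$$

The second bound shows that the collection has at most $|D|$ members. The true triples show that it has at least $|D|$.

If $D$ is empty, nothing is selected. Otherwise the columns of $Q$ indexed by $D$ form a square matrix, so the two bounds yield $\|Q^TQ-\Pi_D\|\le0.1/\kappa^2$. Hence

$$\|A_0^{-1}Q^TQA_0-A_0^{-1}\Pi_DA_0\|\le0.1.$$

By (3), the $l$th diagonal entry of the first matrix counts the selected triples with $i=l$. By (1), that of the second is $\mathbf 1\{l\in D\}$. These integers must agree. Every node therefore receives exactly its true family.

Finally, we may abort whenever $|\mathcal N_i|>B_0$. At most $n(2B_0+2)^d$ triples are then listed, and Step 4 examines $2^{O(d^2)}$ collections for each $F$. This gives the running time. ■

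### C. Proof of Theorem 4.3(a)

Fix $j$. Since $\Lambda_{jj}\ge3/4$, we have $(A_0)_{jj}\ge3/(4\kappa)$. Restrict $\mathbf A^{(j)}$ to the rows in $F_j^+$ and use this entry as a pivot. Row and column operations reduce the matrix to $\operatorname{diag}((A_0)_{jj},X)$, where $X$ has the rows

$$a_{lj}-\frac{(A_0)_{lj}}{(A_0)_{jj}}\,a_{jj},\qquad l\text{ a child of }j.$$

These operations and their inverses have norm at most $C_\kappa$.

If the least singular value of $X$ is below $u$, some row lies within $\sqrt d\,u$ of the span of the others. Given all other coefficients, this places $a_{lj}$ within $\sqrt d\,u$ of an affine subspace of dimension at most $d-1$. Also $\|a_{lj}\|\le\kappa$. The resulting set has volume at most $(2\kappa)^{d-1}(2\sqrt d\,u)^\nu$. Take

$$u=\frac{\sigma}{2\sqrt d}\Big(\frac{\delta}{2nd\,(2\kappa/\sigma)^{d-1}}\Big)^{1/\nu}$$

and use a union bound over the links. With probability at least $1-\delta/2$, every $\mathbf A^{(j)}$ has rank $|F_j^+|$ and nonzero singular values at least $t=c_\kappa u$. The matrix $\Sigma^{1/2}M^{(j)}$ has the same singular values.

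Use the threshold $t/2$, and apply Proposition 3.1 with $\varepsilon$ a sufficiently small multiple of $t$, depending on $\kappa$. The estimate of $\Sigma^{1/2}M^{(j)}$ has error $\epsilon'\le C_\kappa\varepsilon<t/2$. By Weyl's inequality, $\hat P_j$ and $P_j$ have equal rank. Wedin's bound [25] gives $\|\hat P_j-P_j\|\le2\epsilon'/t$. Every score is thus estimated with error below $1/4$, and Proposition 4.2 finishes the proof. ■

### D. A construction for the lower bounds

A *block* has nodes $0,1,\dots,g$, where $2\le g\le d$, and no coefficients beyond lag $m$. Node $0$ is white noise. Nodes $1,\dots,g$ form a complete directed graph. Node $0$ has delayed links to $2,\dots,g$ and possibly to $1$.

We describe a block by $(A_0,W,X)$. Here $A_0$ is the $g\times g$ zero-lag matrix of nodes $1,\dots,g$. The matrix $W\in\mathbb R^{g\times gm}$ collects the vectors $a_{lj}$ for $1\le l,j\le g$, and $X\in\mathbb R^{g\times m}$ has rows $a_{l0}$. Multiplying all three on the left by an orthogonal matrix does not change the law of the data.

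Put

$$h=\frac1{8(g+1)\sqrt m},\qquad s=\frac1{50m(g+1)^2}.$$

By (2), $\sigma\le s$ and $\beta\le s/(64(g+1)^{5/2})$. Call a tap vector *moderate* if its norm lies in $(\beta,h)$. If all nonzero tap vectors are moderate and $\|A_0-I\|\le3/8$, then $\|A(z)-I\|\le1/2$ for $|z|\ge1$. The block is then admissible.

Under the law $\mu_0$, the tap vectors in $W$ and $X$ are independent $N(0,s^2I_m)$ vectors conditioned to be moderate. Under $\mu_1$, the first row of $X$ is zero instead, so the skeleton differs. In both cases $A_0$ is independent of the taps, with a law specified below. The conditioning has probability at least $1/2$, so each density is at most $2(2\pi s^2)^{-m/2}\le\sigma^{-m}$. Both laws are $\sigma$-smooth.

The next lemma is a version of Le Cam's method.

**Lemma 6.3:** There is an absolute constant $c_0\in(0,1]$ with the following property. Let $\omega$ be a measure of mass $p$ on pairs of blocks $(\theta,\theta')$, with marginals bounded by $\mu_0$ and $\mu_1$. Suppose that $\omega$-almost every pair satisfies $\|\theta-Q\theta'\|_F^2\le c_0/N$ for some orthogonal $Q$.

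Form a network from $\lfloor n/(g+1)\rfloor$ independent blocks of law $(\mu_0+\mu_1)/2$, with white noise at the remaining nodes. Then every estimator of its skeleton fails with probability at least $1-\exp(-pn/(8(g+1)))$.

*Proof:* For such a pair, the spectral densities have eigenvalues in $[4/9,4]$. Their squared Frobenius distance, averaged over frequency, is at most $Cc_0/N$. By Parseval's identity, the covariance matrices of $N$ samples have squared Frobenius distance at most $Cc_0$.

The Gaussian formula for relative entropy and Pinsker's inequality then bound the total variation distance by $1/2$, for small $c_0$. Integrating against $\omega$, any test between $\mu_0$ and $\mu_1$ has error probabilities summing to at least $p/2$.

The posterior factors over blocks. The probability of identifying all block types is therefore at most $(1-p/4)^{\lfloor n/(g+1)\rfloor}$. Finally, $\lfloor n/(g+1)\rfloor\ge n/(2(g+1))$. ■

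### E. Proof of Theorem 4.1(b)

Take $g=d$ and $\alpha=1/(4\sqrt g)$. Let $\Sigma_*$ have unit diagonal, entries $\alpha$ at $(1,l)$ and $(l,1)$ for $l\ge2$, and zeros elsewhere.

For $S\subseteq\{2,\dots,g\}$, order the nodes with $S$ first, then $1$, then the rest. Let $A^S$ be the matrix that is lower triangular in this order, has positive diagonal, and satisfies $(A^S)^TA^S=\Sigma_*^{-1}$. Its diagonal entries are inverse conditional standard deviations, hence at least $1$. The eigenvalues of $\Sigma_*$ other than $1$ are $1\pm\alpha\sqrt{g-1}$. Therefore

$$\|A^S-I\|_F^2\le\operatorname{tr}\Sigma_*^{-1}-g\le2/15<(3/8)^2.$$

Under both laws let $A_0=A^S$, with $S$ uniform. All blocks then belong to $\mathcal C_{\rm loop}$.

The matrix $Q_S=A^S\Sigma_*^{1/2}$ is orthogonal. Let $q_S$ be its first row. The product $\rho=q_Sq_{S'}^T$ is the correlation between the residuals of coordinate $1$ regressed on $S$ and on $S'$:

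$$\rho=\frac{1-\alpha^2|S\cup S'|}{\sqrt{(1-\alpha^2|S|)(1-\alpha^2|S'|)}}.$$

If $v$ denotes the numerator, then $\rho^2\le v/(v+\alpha^2|S\triangle S'|)$, and this last denominator is at most $1$. Hence

$$\rho\ge\frac{15}{16},\qquad 1-\rho^2\ge\frac{|S\triangle S'|}{16g}.\tag{6}$$

*The coupling.* Draw $S,S'$ independently and uniformly. Draw $U\in\mathbb R^{g\times gm}$ and $V\in\mathbb R^{g\times m}$ with independent $N(0,s^2)$ entries. Set $\theta=(A^S,Q_SU,Q_SV)$. Define $\theta'$ in the same way from $S'$, but replace the first row of $Q_{S'}V$ by zero.

Let $E$ be the event $\|q_{S'}V\|\le s\sqrt{c_0/N}$, and put

$$p_0=\mathbb P(E),\qquad \phi(V)=\mathbb P(E\mid V)/p_0.$$

Let $\mathcal G$ be the event that all tap vectors of $\theta$ and $\theta'$, other than the one set to zero, are moderate. Define $\omega$ as the law of $(\theta,\theta')$ after weighting the underlying probability by

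$$\frac{\mathbf 1_{\mathcal G}\,\mathbf 1_E}{p_0\,(1+\phi(V))}.$$

Averaging over $S'$ bounds the first marginal by $\mu_0$, since $\phi/(1+\phi)\le1$. The discarded row $q_{S'}V$ is independent of $\theta'$, and averaging over it bounds the second marginal by $\mu_1$. The distance condition of Lemma 6.3 holds with $Q=Q_SQ_{S'}^T$. By Cauchy–Schwarz, the mass satisfies

$$p\ge\frac{\mathbb P(\mathcal G\mid E)^2}{1+\mathbb E[\phi\mid E]}.\tag{7}$$

*The numerator.* Given $E$, the sets $S,S'$ remain independent and uniform, so they differ with probability at least $1/2$. Suppose that they do. By (6), each relevant tap vector is the sum of a centered isotropic Gaussian vector with coordinate variance in $[s^2/(16g),s^2]$ and an independent vector of norm at most $s$.

Such a vector fails to be moderate with probability at most $4\sqrt g\,\beta/s+2ms^2/h^2$. There are at most $2g(g+1)$ vectors, so the total is at most $1/8+1/8$. Thus $\mathbb P(\mathcal G\mid E)\ge1/4$.

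*The denominator.* Let $S''$ be another independent uniform set, and let $E''$ be the corresponding event. Then $\mathbb E[\phi\mid E]=\mathbb P(E''\mid E)/p_0$. The case $S''=S'$ contributes $2^{1-g}/p_0$.

Otherwise, given $q_{S'}V$, the vector $q_{S''}V$ is Gaussian with covariance $(1-\rho^2)s^2I$, where $\rho=q_{S'}q_{S''}^T$. The Gaussian measure of a ball is largest when the ball is centered at the mean [26]. After rescaling, this bounds the conditional probability of $E''$ by $(1-\rho^2)^{-m/2}p_0$. With $Z\sim\mathrm{Bin}(g-1,1/2)$, inequality (6) gives

$$\mathbb E[\phi\mid E]\le2^{1-g}/p_0+\mathbb E\big[(16g/Z)^{m/2};\,Z\ge1\big].$$

Summing binomial coefficients gives $\mathbb E\prod_{r=1}^m(Z+r)^{-1}\le(2/g)^m$. Since $Z+r\le2mZ$ for $Z\ge1$, we get $\mathbb E[Z^{-m};Z\ge1]\le(4m/g)^m$. By Cauchy–Schwarz, the last term in the display is at most $(64m)^{m/2}$. Inscribing a cube in the ball defining $E$ gives $1/p_0\le(9mN/c_0)^{m/2}$.

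Substitution in (7) yields $p\ge(Cm)^{-m/2}\min\{1,2^dN^{-m/2}\}$. Lemma 6.3 proves the error bound, after enlarging $C$. The bound on $N_{\rm loop}$ follows from $-\log(1-\delta)\le2\delta$. ■

### F. Proof of Theorem 4.3(b)

Take $g=\min\{d,m+1\}$, so that $\nu=m-g+1$. Under $\mu_0$, let $A_0=I$. Under $\mu_1$, let $A_0=Q(v)$, with $v$ uniform in the ball of radius $1/4$ in $\mathbb R^{g-1}$. Here $Q(v)$ is the rotation in the plane of the first axis and $(0,v)$ whose first row is $(1,v)/\sqrt{1+\|v\|^2}$.

We have $\|Q(v)-I\|\le1/4$ and $\Lambda_{wi}=Q(v)_{wi}^2$. All blocks therefore belong to $\mathcal C_{\rm alg}$.

For $Y\in\mathbb R^{(g-1)\times m}$ of full row rank, let $Y^\perp\in\mathbb R^{\nu\times m}$ have orthonormal rows orthogonal to those of $Y$. It can be chosen smoothly near any such $Y$. For $U\in\mathbb R^{g\times gm}$ and $t\in\mathbb R^\nu$, set

$$\theta=\left(I,\ U,\ \begin{bmatrix}-vY+tY^\perp\\Y\end{bmatrix}\right),\qquad
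\theta'=Q(v)\left(I,\ U,\ \begin{bmatrix}-vY\\Y\end{bmatrix}\right).$$

The link $0\to1$ is absent from $\theta'$, and $\|\theta-Q(v)^T\theta'\|_F=\|t\|$.

Choose a base point with $t=0$ and $v=(1/5,0,\dots,0)$. Let the rows of $Y$ be orthogonal with norm $h/2$, and let all tap vectors in $U$ equal one vector of norm $h/2$. At this point every tap vector in $\theta$ and $\theta'$, apart from the absent link, has norm in $[h/10,3h/5]$ and is moderate.

For fixed $Y$, the map $(v,t)\mapsto-vY+tY^\perp$ is a linear isomorphism onto $\mathbb R^m$. Hence $(v,U,Y,t)$ are local coordinates for $\theta$. Likewise, $(v,U,Y)$ are local coordinates for $\theta'$, because $Y$ maps linearly and invertibly onto the tap vectors of the remaining links from node $0$. In these coordinates, $\mu_0$ and $\mu_1$ have densities bounded below near the base point. The neighborhood and the bounds can be chosen to depend only on $d,m$.

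Restrict $(v,U,Y)$ to a small neighborhood of the base point, and impose $\|t\|\le c'/\sqrt N$ with $c'=c'(d,m)$ small. Let $\omega$ be the image of a sufficiently small multiple of Lebesgue measure on this set, the multiple depending only on $d,m$. It satisfies the hypotheses of Lemma 6.3 and has mass at least $c''(d,m)N^{-\nu/2}$.

When $\nu=0$, the variable $t$ is absent and the paired blocks have identical spectra. In both cases Lemma 6.3 gives the claim. ■
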